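\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\LMAR}{\textnormal{\textsf{LMAR}}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{An Approximation Scheme for Principal-Agent Reward Shaping\\ in General MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal distributes a budget $B$ over the state-action pairs of a Markov decision process (MDP) in order to steer a self-interested agent. Approximation schemes for this problem are known for trees and for deterministic processes. We give one for all MDPs with a finite horizon $H$, assuming that the agent accepts a policy within $\delta$ of his optimum. It uses no extra budget, and for fixed accuracy its runtime is $N^{O((1+B/\delta)\log 2H)}$ on inputs of size $N$. A scheme with the same runtime handles an agent who picks the $\delta$-optimal policy that is worst for the principal. Under the Exponential Time Hypothesis, the exponent of the first scheme is optimal up to the factor $\log 2H$. The main tool is a structural lemma: whatever the size and horizon of the MDP, the effect of a bonus on all optimal values is determined up to $\delta$ by the values at $O(1+B/\delta)$ state-action pairs.
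\end{abstract}

\section{Introduction}
A party that cannot dictate another's decisions can often subsidize them. Consider a city that wants commuters to switch to rail. A discount at one central station affects many earlier choices, made by commuters who start in different places and reach the station with different probabilities. It may also attract commuters whom the city would rather send elsewhere. Incentives in a sequential environment are thus shared between decisions, and they cannot be priced one at a time.

Zhang and Parkes~\cite{ZP} and Ben-Porat, Mansour, Moshkovitz and Taitler~\cite{BMMT} model such situations as a game between Principal (she) and Agent (he). Principal places nonnegative bonuses, of total size at most $B$, on the state-action pairs of an MDP. Agent then chooses a policy, which determines the utilities of both. Principal's problem is NP-hard. Ben-Porat et al.\ approximate it on stochastic trees and on deterministic processes, either with a little extra budget or with an \emph{approximate Agent}, who is willing to give up $\delta$ of his utility. They leave more general instances open. In both of their classes, Principal can simply pay Agent for each costly action at the place where he takes it, so sharing plays no role. We ask: \emph{can Principal shape rewards almost optimally in an arbitrary MDP?}

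\paragraph{Our Contribution}
For the approximate Agent the answer is yes. Let $V^P_\star$ be Principal's optimal utility against an exact Agent. In the informal statements below, $\eps>0$ is a constant, Principal's expected total reward is at most $1$, and $N$ is the input size.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
In every MDP with horizon $H$, a bonus of size at most $B$ and a deterministic $\delta$-optimal policy of Agent that give Principal at least $V^P_\star-\eps$ can be found in time $N^{O((1+B/\delta)\log 2H)}$.
\end{theorem}

If Agent may randomize, the same runtime suffices even for inverse-polynomial $\eps$. Enumerating the supports of bonuses would give an exponent of order $HB/\delta$ (see Example~\ref{ex:spread}). Our exponent is logarithmic in the horizon, so the runtime is quasi-polynomial whenever Agent's tolerance is a constant or inverse-polylogarithmic fraction of the budget. The next result needs no goodwill from Agent, and it relaxes neither $B$ nor $\delta$.

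\begin{theorem}[Informal statement of Theorem~\ref{thm:robust}]
Suppose Agent picks the $\delta$-optimal policy that is worst for Principal. An $\eps$-optimal bonus can be found in time $N^{O((1+B/\delta)\log 2H)}$.
\end{theorem}

On trees, the runtime can be polynomial in $B/\delta$~\cite{BMMT}. In general, this ratio has to appear in the exponent.

\begin{theorem}[Informal statement of Theorem~\ref{thm:lower}]
Under the Exponential Time Hypothesis (ETH), no algorithm with runtime $f(B/\delta)N^{o(B/\delta)}$ secures any constant fraction of $V^P_\star$ with a $\delta$-optimal policy.
\end{theorem}

\subsection{Related Work}
The closest work is~\cite{BMMT}, from which we take the model and the approximate Agent. For general MDPs, Zhang and Parkes~\cite{ZP} give a mixed integer program, and Yu and Ho~\cite{YH} optimize a continuous relaxation. Wu, Ma, Fu and Han~\cite{WMFH} use mixed integer programming to find bonuses that are robust to tie-breaking and to suboptimal responses. We know of no earlier approximation scheme for general MDPs with subexponential runtime.

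Approximate incentive compatibility also helps in contract design. D\"utting, Roughgarden and Talgam-Cohen~\cite{DRT} relate it to exact incentive compatibility by giving the agent a small share of the principal's reward, and we borrow this device to obtain deterministic policies. Gan, Han, Wu and Xu~\cite{GHWX} give a quasi-polynomial scheme for bimatrix Stackelberg games with an adversarial $\delta$-optimal follower. Their scheme rests on sparse leader strategies. Here the follower has exponentially many policies, and good sparse bonuses need not exist.

Our techniques have roots in graph and streaming algorithms. Hitting long paths with a random sample is a classical idea~\cite{UY}. Saks and Seshadhri~\cite{SS} approximate the longest chain in a stream by a dynamic program that remembers older items ever more sparsely. Our blocks are merged as in the exponential histograms of Datar, Gionis, Indyk and Motwani~\cite{DGIM}. These methods summarize one given input. We need a deterministic summary for stochastic dynamics that remains accurate although, at every step of a search, the summarized bonus is replaced by an arbitrary one with the same summary.

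\section{Model}\label{sec:model}
An instance is a tuple $(S,A,P,R^A,R^P,H,B)$ with rational data and an initial state $s_0$. The rewards $R^A$ of Agent and $R^P$ of Principal map state-action pairs, or \emph{pairs} for short, to $[0,1]$. The layout is acyclic, and every trajectory reaches a terminal state within $H\le|S|$ steps. An MDP with cycles and a finite horizon is first unrolled over time, as in~\cite{BMMT}, so that its bonuses are indexed by time. A \emph{bonus} is a nonnegative function $b$ on pairs. It is \emph{feasible} if $\|b\|_1\le B$.

Policies are Markov, and may be randomized unless we say otherwise. For a reward function $R$, let $V(\sigma,R)$ be the expected total reward of policy $\sigma$ from $s_0$. Let $Q^\sigma(e,R)$ be the expected total reward when we start with the pair $e$ and then follow $\sigma$. The maxima over $\sigma$ are $V^*(R)$ and $Q^*(e,R)$. We use two standard facts~\cite{Alt,Put}. First, backward induction yields a deterministic policy that attains all these maxima. Second, from a fixed start, the vectors of visit probabilities of history-dependent randomized policies form a polytope described by the flow equations. Each of its points comes from a Markov policy, and each vertex from a deterministic one. Thus we may build policies that switch behavior midway, and we may optimize one value subject to a bound on another by a linear program (LP).

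\subsection{Principal's Optimization Problems}
Agent's \emph{regret} is $\reg(\sigma,b)=V^*(R^A+b)-V(\sigma,R^A+b)$. A policy with regret at most $\delta$ is \emph{$\delta$-optimal}. For $\Delta\ge0$, let
\begin{equation}
V^P_\Delta=\max\{V(\sigma,R^P): b\text{ is feasible},\ \reg(\sigma,b)\le\Delta\}.\tag{P1}
\end{equation}
The policies with zero regret form a face of the polytope above. Hence $V^P_0$ is attained by a deterministic policy, and it equals the optimum $V^P_\star$ of~\cite{BMMT}. A cautious Principal instead chooses a feasible $b$ to maximize
\begin{equation}
W_\delta(b)=\min\{V(\sigma,R^P):\reg(\sigma,b)\le\delta\}.\tag{P2}
\end{equation}
We measure Principal's losses on the scale $U=\max\{1,V^*(R^P)\}\le H$. Throughout, $\eps\in(0,1]$. In runtime bounds, $N$ is the encoding length of the input, plus $B$, plus the reciprocals of the accuracy parameters ($\eps$, and $\delta$ or $\gamma$).

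\subsection{Warmup Examples}
Two examples show why the natural approaches fail.

\begin{example}[Bonuses are shared]
From $s_0$, the process moves to one of $M$ states uniformly at random. There, Agent either stops and earns $1$, or moves to a common state $s'$ whose only action pays Principal $1$. Paying for each move separately costs $M$, whereas a single unit at $s'$ induces all of them. This unit raises Agent's value at $s'$. The algorithm of~\cite{BMMT} for trees relies on a cheapest bonus leaving all of Agent's values unchanged. In general, we must keep track of his whole value function.
\end{example}

\begin{example}[Bonuses are not sparse]\label{ex:spread}
Deleting the bonus on pairs that Agent visits with probability below $\delta/B$ increases his regret by at most $\delta$, and leaves at most $HB/\delta$ pairs. The factor $H$ is needed. Take a chain of $H$ states, each with two actions leading to the next state. One action pays Agent $1/H$, and the other pays Principal $1$. With $B=1$ we have $V^P_\star=H$. Under a bonus supported on $r$ pairs, every $\delta$-optimal policy gives Principal at most $r+\delta H$.
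\end{example}

\subsection{Landmarks}
Although a bonus may be spread out, its effect has a short description.

\begin{definition}[Landmark set]
A set $L$ of pairs is a \emph{$k$-landmark set} for a policy $\sigma$ and a bonus $b$ if, from every starting pair, the expected bonus that $\sigma$ collects strictly before its first visit to $L$ is at most $\|b\|_1/k$. If $L$ is never visited, the whole trajectory counts.
\end{definition}

By the Markov property, it suffices to check starting pairs in the support of $b$.

\begin{lemma}\label{lem:landmarks}
For every policy $\sigma$, bonus $b$ and integer $k\ge1$, the support of $b$ contains a $k$-landmark set of size at most $16k$.
\end{lemma}

Apply the lemma to Agent's optimal policy. Then all his optimal values are within $\|b\|_1/k$ of those in an MDP with no bonus, in which he stops upon reaching $L$ and receives his true value there. The size of $L$ depends on neither $|S|$ nor $H$. All proofs appear in the appendix.

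\section{General MDPs with Finite Horizon}\label{sec:alg}
We now present the LandMark principal-Agent Reward shaping algorithm (\LMAR). It receives accuracies $\gamma,\eps>0$ and an auxiliary reward function $R'$, which the reader may take to be $R^A$. It returns a short list of feasible bonuses, one of which can stand in for any given bonus.

\LMAR{} places small units of bonus one at a time, from the end of the horizon backward. After each step, it keeps one partial bonus for each possible \emph{sketch}. A sketch divides the units placed so far into blocks of geometrically growing loads, and records values at a few landmarks in each block. The difficulty is that each pruning step may change the values in a block by an amount proportional to its load, and there are many steps. Two effects keep these errors from adding up. A recorded value is refreshed only when its block doubles. Also, a trajectory that meets its first landmark in a large block has skipped the smaller blocks, and so it avoids the errors accumulated in them.

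If $B\le\gamma$, the algorithm returns only the zero bonus. Otherwise, let
\[
\xi=\frac{\gamma}{2H},\qquad K=\Big\lfloor\frac B\xi\Big\rfloor,\qquad k=\Big\lceil\frac{36B}{\gamma}\Big\rceil,\qquad\theta=\frac\xi k .
\]
Replace every pair by a path of $K$ pairs, called \emph{slots}, using new states that have a single action. The first slot carries the original rewards, and the last carries the original transition. Number the slots $1,\dots,n$ so that every trajectory visits them in increasing order. A set $X$ of slots represents the bonus $b_X$ that puts $\xi$ on each member of $X$. Adding up the slots of each pair gives a bonus in the original MDP with the same norm and the same values.

Let $\pi_X$ be the policy that backward induction computes for $R'+b_X$, with ties broken by a fixed order on actions. We say that $X$ \emph{attains} $(\alpha,\nu)$ at a slot $e$ if some policy $\sigma'$ has both $Q^{\sigma'}(e,R^A+b_X)\ge\alpha$ and $Q^{\sigma'}(e,R^P)\ge\nu$.

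\begin{definition}[Sketch]\label{def:sketch}
A \emph{sketch of order $t$} consists of the following.
\begin{itemize}
\item Consecutive intervals of slots $I_1<\dots<I_p$, called \emph{blocks}, the last of which ends at $n$.
\item \emph{Loads} $m_1,\dots,m_p$ with sum $t$, where $m_1=1$, $m_{i+1}\in\{m_i,2m_i\}$, and no load occurs three times.
\item Sets $L_i^+,L_i^-\subseteq I_i$, each of size at most $\min\{m_i,16k\}$.
\item A label $u(\ell)\in[0,B+\theta]$ for each $\ell\in L_i^+$, and labels $\alpha(\ell)\in[0,H+B]$ and $\nu(\ell)\in[0,H]$ for each $\ell\in L_i^-$. The labels $u,\alpha$ are multiples of $\theta$, and $\nu$ is a multiple of $\eps/K$.
\end{itemize}
A set $X$ of $t$ slots \emph{fits} the sketch if, for every $i$,
\begin{enumerate}
\item[(F1)] $|X\cap I_i|=m_i$;
\item[(F2)] $L_i^+$ is a $k$-landmark set for $\pi_X$ and $b_{X\cap I_i}$;
\item[(F3)] $Q^*(\ell,R'+b_X)\le Q^*(\ell,R')+u(\ell)$ for all $\ell\in L_i^+$;
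\item[(F4)] $X$ attains $(\alpha(\ell),\nu(\ell))$ at every $\ell\in L_i^-$.
\end{enumerate}
The sketch of order $0$ has no blocks, and the empty set fits it.
\end{definition}

The sets $L_i^+$ limit what Agent can gain by deviating. The sets $L_i^-$ preserve what both players get under the policy that Principal wants to induce.

\subsection{The \LMAR{} Algorithm}
\begin{algorithm}[ht]
\caption{LandMark principal-Agent Reward shaping (\LMAR)}
\textbf{Input:} an instance, a reward function $R'$, and accuracies $\gamma,\eps$\\
\textbf{Output:} a list of feasible bonuses
\begin{algorithmic}[1]
\STATE if $B\le\gamma$, return the list $\{0\}$
\STATE $\mathcal X_0\gets\{\emptyset\}$
\FOR{$t=1,\dots,K$}
\STATE $\mathcal Z\gets\{X\cup\{e\}: X\in\mathcal X_{t-1},\ e\text{ is a slot smaller than all members of }X\}$ and $\mathcal X_t\gets\emptyset$\label{line:extend}
\STATE for every sketch of order $t$ that some member of $\mathcal Z$ fits, add one such member to $\mathcal X_t$\label{line:prune}
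\ENDFOR
\RETURN $\{b_X:X\in\mathcal X_0\cup\dots\cup\mathcal X_K\}$
\end{algorithmic}
\end{algorithm}

Line~\ref{line:extend} adds one unit in every possible way, and Line~\ref{line:prune} prunes. Whether a set fits a sketch can be tested in polynomial time: (F2) and (F3) by backward induction, and (F4) by an LP. The list has the following guarantee.

\begin{theorem}\label{thm:list}
For every instance and every rational reward function $R'$, possibly negative, \LMAR{} runs in time $N^{O((1+B/\gamma)\log 2H)}$ and returns a list of feasible bonuses. For every feasible $b$ and every policy $\sigma$, there are a bonus $x$ in the list and a policy $\sigma'$ such that
\begin{align}
V^*(R'+x)&\le V^*(R'+b)+\gamma,\label{eq:up}\\
V(\sigma',R^A+x)&\ge V(\sigma,R^A+b)-\gamma,\label{eq:lowA}\\
V(\sigma',R^P)&\ge V(\sigma,R^P)-\eps.\label{eq:lowP}
\end{align}
\end{theorem}

\subsection{Choosing a Bonus from the List}
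For $R'=R^A$, Inequalities~\eqref{eq:up} and~\eqref{eq:lowA} say that the regret grows by at most $2\gamma$. Solving one LP for each bonus in the list leads to our main result.

\begin{theorem}\label{thm:main}
Fix any instance and any $\delta>0$.
\begin{enumerate}
\item[(i)] Given $\Delta\ge0$, we can compute in time $N^{O((1+B/\delta)\log 2H)}$ a feasible bonus $x$ and a policy $\sigma$ with $\reg(\sigma,x)\le\Delta+\delta$ and $V(\sigma,R^P)\ge V^P_\Delta-\eps$.
\item[(ii)] We can compute in time $N^{O((1+B/(\eps\delta))\log 2H)}$ a feasible bonus $x$ and a deterministic policy $\pi$ with $\reg(\pi,x)\le\delta$ and $V(\pi,R^P)\ge V^P_\star-\eps U$.
\end{enumerate}
\end{theorem}

For Problem~(P2), we let $R'$ be the reward of an Agent who also wishes to hurt Principal.

\begin{theorem}\label{thm:robust}
For any instance and any $\delta>0$, we can compute in time $N^{O((1+B/(\eps\delta))\log 2H)}$ a feasible bonus $x$ such that $W_\delta(x)\ge W_\delta(b)-\eps U$ for every feasible $b$.
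\end{theorem}

In particular, Principal obtains at least $W_\delta(x)$ against an exact Agent, however he breaks ties.

\section{A Lower Bound}\label{sec:lower}
The dependence of Theorem~\ref{thm:main} on $B/\delta$ is necessary even for a crude approximation.

\begin{theorem}\label{thm:lower}
Fix a rational $\rho\in(0,1/2)$. Given an instance with $U=1$ and a number $\delta>0$, it is NP-hard to distinguish $V^P_\star=1$ from $V^P_\delta\le2\rho$. Under ETH, no algorithm does so in time $f(B/\delta)N^{o(B/\delta)}$ for any computable $f$, even when $H=O(B/\delta)$.
\end{theorem}

In the reduction, Principal must fund a path through $q$ vertices of a graph. Agent has a profitable deviation whenever two of the funded vertices are non-adjacent.

\section{Discussion}
For an approximate Agent, the difficulty of reward shaping in a general MDP is governed by the ratio between the budget and his tolerance. For fixed accuracy and under ETH, we have determined the exponent up to a factor of $\log 2H$. We do not know whether this factor can be removed, which would make the runtime polynomial for every fixed ratio. We also do not know whether deterministic policies require the factor $1/\eps$ in the exponent. Finally, our analysis uses that a trajectory collects each bonus at most once, so it does not cover time-independent bonuses on cyclic layouts.

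\appendix
\section{Proofs Omitted From Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:landmarks}]
We first show how to handle three quarters of a bonus.

\smallskip\noindent\emph{Claim.} Let $g$ be a bonus with $\mu=\|g\|_1$, and let $r\ge0$ be an integer. There are a set $L$ of at most $r$ pairs in the support of $g$, and a set $D$ with $\sum_{e\in D}g(e)\le\mu/4$, with the following property. From every start, the expected amount of $g$ that $\sigma$ collects outside $D$ before visiting $L$ is at most $4\mu/(r+1)$.

\smallskip
The claim is trivial for $\mu=0$. Otherwise, let $L$ consist of $r$ independent samples from $g/\mu$. Fix a trajectory $f_1,f_2,\dots$ of pairs, and put $G_j=g(f_1)+\dots+g(f_j)$. The pairs are distinct, so $f_j$ comes strictly before the first visit to $L$ with probability $(1-G_j/\mu)^r$. The amount collected before that visit therefore has expectation
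\[
\sum_j (G_j-G_{j-1})\Big(1-\frac{G_j}\mu\Big)^r\le\int_0^\mu\Big(1-\frac v\mu\Big)^r dv=\frac\mu{r+1}.
\]
Let $w_L(e)$ be the expected amount of $g$ that $\sigma$ collects before visiting $L$ when it starts at $e$. Averaging over trajectories gives $\E_L[w_L(e)]\le\mu/(r+1)$ for every $e$. Put $D=\{e:w_L(e)>4\mu/(r+1)\}$. By Markov's inequality, each pair belongs to $D$ with probability at most $1/4$. Hence we can fix $L$ so that $\sum_{e\in D}g(e)\le\mu/4$.

Now start anywhere. Nothing is collected outside $D$ until the first visit to some $e\notin D$. If $L$ has not been visited earlier, the expected amount collected from then until the visit to $L$ is $w_L(e)\le4\mu/(r+1)$, because $\sigma$ is Markov. This proves the claim.

\smallskip
Let $g_0=b$. For $j=0,1,\dots$, apply the claim to $g_j$ with $r_j=\lfloor8k2^{-j}\rfloor$. Call the resulting sets $L_j$ and $D_j$, and let $g_{j+1}$ be the restriction of $g_j$ to $D_j$. Then $\|g_j\|_1\le4^{-j}\|b\|_1$, so $b=\sum_j(g_j-g_{j+1})$. The set $L=\bigcup_jL_j$ has size at most $\sum_jr_j\le16k$, and it is visited no later than any $L_j$. From every start, the expected bonus collected before visiting $L$ is thus at most
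\[
\sum_{j\ge0}\frac{4\|g_j\|_1}{r_j+1}\le\sum_{j\ge0}\frac{4\cdot4^{-j}\|b\|_1}{8k2^{-j}}=\frac{\|b\|_1}k.\qedhere
\]
\end{proof}

\section{Statements and Proofs Omitted From Section~\ref{sec:alg}}
\subsection{Guarantees of \LMAR}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
A trajectory collects at most $B$ in bonuses. Hence, if $B\le\gamma$, we can take $x=0$ and $\sigma'=\sigma$. Assume from now on that $B>\gamma$.

\paragraph{Runtime.}
Each load is a power of two that is at most $K$, and it occurs at most twice. Since $K\le2HB/\gamma\le Hk$,
\[
\sum_i\min\{m_i,16k\}\le2\sum_{j:\,2^j\le Hk}\min\{2^j,16k\}=O(k\log2H).
\]
A sketch is therefore specified by $O(k\log2H)$ endpoints, loads, slots and labels, each with $N^{O(1)}$ possible values. So the number of sketches, and with it $|\mathcal X_t|$, is $N^{O(k\log2H)}$. The runtime bound follows from $k=O(B/\gamma)$. Every bonus in the list has norm at most $K\xi\le B$.

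\paragraph{Accuracy.}
Fix $b$ and $\sigma$. Round each entry of $b$ down to a multiple of $\xi$, and write the result as $b_Y$, where $Y=\{e_1>\dots>e_T\}$ and $T\le K$. Put $e_0=n+1$. For the $i$-th block of a sketch, define
\[
\tau_i=m_i+\dots+m_p,\qquad\phi_i=\theta(9\tau_i+5m_i),\qquad\psi_i=\theta(9\tau_i+9m_i).
\]
We will allow an error of $\phi_i$ at the landmarks of $I_i$, and of $\psi_i$ at its other slots. A sketch of order $t\le T$ is \emph{faithful} if its blocks cover exactly $\{e_t,\dots,n\}$ and, for every $i$,
\begin{enumerate}
\item[(A1)] $|Y\cap I_i|=m_i$, and $L_i^-$ is a $k$-landmark set for $\sigma$ and $b_{Y\cap I_i}$;
\item[(A2)] $Q^*(\ell,R')+u(\ell)\le Q^*(\ell,R'+b_Y)+\phi_i$ for all $\ell\in L_i^+$;
\item[(A3)] $\alpha(\ell)\ge Q^\sigma(\ell,R^A+b_Y)-\phi_i$ and $\nu(\ell)\ge Q^\sigma(\ell,R^P)-t\eps/K$ for all $\ell\in L_i^-$.
\end{enumerate}
A set $Z$ of slots is \emph{$(\omega,t)$-accurate} at a slot $e$ if
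\[
Q^*(e,R'+b_Z)\le Q^*(e,R'+b_Y)+\omega
\]
and $Z$ attains $\big(Q^\sigma(e,R^A+b_Y)-\omega,\ Q^\sigma(e,R^P)-t\eps/K\big)$ at $e$. We use two lemmas, which are proved after this proof.

\begin{lemma}\label{lem:accurate}
Suppose $X$ fits a faithful sketch of order $t$.
\begin{enumerate}
\item[(a)] $X$ is $(\psi_i,t)$-accurate at every slot of $I_i$, and $\psi_i\le9\theta(t+1)$.
\item[(b)] Let $e<e_t$. If $Z$ agrees with $Y$ on $\{e,\dots,e_t-1\}$ and with $X$ on $\{e_t,\dots,n\}$, then $Z$ is $(9\theta(t+1),t)$-accurate at $e$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:survive}
For every $t\le T$, some member of $\mathcal X_t$ fits a faithful sketch of order $t$.
\end{lemma}

Take $X\in\mathcal X_T$ from Lemma~\ref{lem:survive}, and let $x=b_X$. Neither $X$ nor $Y$ has a slot below $e_T$. By Lemma~\ref{lem:accurate}, $X$ is therefore $(9\theta(T+1),T)$-accurate at every slot. Moreover,
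\[
9\theta(T+1)\le18\theta K\le18B/k\le\gamma/2\qquad\text{and}\qquad T\eps/K\le\eps.
\]
Maximizing over the actions at $s_0$ and using $b_Y\le b$ gives~\eqref{eq:up}. Let $\sigma'$ draw its first action as $\sigma$ does, and continue with a policy that witnesses accuracy at the resulting slot. This gives~\eqref{eq:lowP}, and also $V(\sigma',R^A+x)\ge V(\sigma,R^A+b_Y)-\gamma/2$. Rounding $b$ to $b_Y$ costs at most $H\xi=\gamma/2$ on each trajectory, so~\eqref{eq:lowA} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accurate}]
The conditions on the loads imply
\begin{equation}\label{eq:loads}
m_1+\dots+m_j\le4m_j\qquad\text{and}\qquad\tau_{j+1}+m_{j+1}\le(\tau_j-m_j)+2m_j=\tau_j+m_j.
\end{equation}
In particular, $9\theta(t+1)=\psi_1\ge\psi_2\ge\dots\ge\psi_p$.

(a) Start at $e\in I_i$ and follow $\pi_X$. Let $\ell$ be the first visited slot of $\bigcup_jL_j^+$, and let $J\ge i$ be the index of its block. If there is no such slot, put $J=p$ and interpret all values at $\ell$ as zero. Let $G$ be the amount of $b_X$ collected before $\ell$.

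Block $I_j$ contributes to $G$ only if the trajectory enters it without having met a landmark in an earlier block. This event implies $J\ge j$. Conditioned on the event and on the slot of entry, the expected contribution is at most $\xi m_j/k=\theta m_j$, by (F1) and (F2). Using~\eqref{eq:loads},
\[
\E[G]\le\theta\sum_jm_j\Pr[J\ge j]=\theta\,\E[m_1+\dots+m_J]\le4\theta\,\E[m_J].
\]
Consequently,
\begin{equation}\label{eq:key}
\E[G+\phi_J]\le\E[\psi_J]\le\psi_i.
\end{equation}
Let $C$ be the amount of $R'$ collected before $\ell$. Under $R'+b_Y$, one can follow $\pi_X$ until $\ell$ and play optimally afterward. Since $b_Y\ge0$, properties (F3) and (A2) give
\begin{align*}
Q^*(e,R'+b_Y)&\ge\E\big[C+Q^*(\ell,R'+b_Y)\big]\\
&\ge\E\big[C+Q^*(\ell,R'+b_X)-\phi_J\big]=Q^*(e,R'+b_X)-\E[G+\phi_J].
\end{align*}
Together with~\eqref{eq:key}, this is the first requirement of accuracy.

For the second, follow $\sigma$ from $e$, and define $\ell$, $J$ and $G$ using $\bigcup_jL_j^-$ and $b_Y$. By (A1), the same calculation yields~\eqref{eq:key}. At $\ell$, switch to the policy promised by (F4). Let $C$ now be the amount of $R^A$ collected before $\ell$. By (A3) and $b_X\ge0$, the value of the combined policy under $R^A+b_X$ is at least
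\[
\E\big[C+Q^\sigma(\ell,R^A+b_Y)-\phi_J\big]=Q^\sigma(e,R^A+b_Y)-\E[G+\phi_J]\ge Q^\sigma(e,R^A+b_Y)-\psi_i.
\]
Under $R^P$, it earns the same as $\sigma$ before $\ell$, and by (A3) it loses at most $t\eps/K$ afterward.

(b) Start at $e$, and let $\ell$ be the first visited slot that is at least $e_t$, with values zero if there is none. Before $\ell$, the bonuses $b_Z$ and $b_Y$ coincide. From $\ell$ on, $b_Z$ and $b_X$ coincide, so (a) shows that $Z$ is $(9\theta(t+1),t)$-accurate at $\ell$. Following $\pi_Z$ until $\ell$ and then playing optimally for $R'+b_Y$ gives the first requirement at $e$. Following $\sigma$ until $\ell$ and then the policy that witnesses accuracy at $\ell$ gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:survive}]
We use induction on $t$. For $t=0$, take the empty set. Suppose $X\in\mathcal X_t$ fits a faithful sketch of order $t<T$. By (F1), all slots of $X$ are at least $e_t$, so the next iteration generates $Z=X\cup\{e_{t+1}\}$. It suffices to construct a faithful sketch of order $t+1$ that $Z$ fits, because Line~\ref{line:prune} then keeps some set that fits this sketch.

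Add the block $\{e_{t+1},\dots,e_t-1\}$ in front, with load $1$. While some load occurs three times, merge the last two blocks with that load, adding their loads. A newly created block is always the first of its load, so only blocks of the old sketch are ever merged. The resulting loads satisfy Definition~\ref{def:sketch}. Both $Z$ and $Y$ have as many slots in each block as its load.

\emph{Unchanged blocks} keep their sets and labels. Their values $\tau_i$ and $\phi_i$ do not change, so (A1)--(A3) still hold. The slot $e_{t+1}$ cannot be reached from these blocks. Hence values at their slots are the same for $Z$ as for $X$, and $\pi_Z$ agrees with $\pi_X$ at all subsequent states. This preserves (F2)--(F4).

\emph{New blocks} need new sets and labels. Let $I$ be a new block with parameters $m$, $\tau$ and $\phi=\theta(9\tau+5m)$. We claim that $Z$ is $(\phi-\theta,t)$-accurate at every slot of $I$. If $I$ is the front block, then $\tau=t+1$, and the claim follows from Lemma~\ref{lem:accurate}(b). Otherwise, $m\ge2$ and $I$ is the union of two old blocks, each with load $m/2$ and with $\tau_i\le\tau$. By Lemma~\ref{lem:accurate}(a), the error on them is at most
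\[
\theta(9\tau+9m/2)=\phi-\theta m/2\le\phi-\theta,
\]
as claimed.

By Lemma~\ref{lem:landmarks}, choose a $k$-landmark set $L^+\subseteq Z\cap I$ for $\pi_Z$ and $b_{Z\cap I}$, and a $k$-landmark set $L^-\subseteq Y\cap I$ for $\sigma$ and $b_{Y\cap I}$. Both have size at most $\min\{m,16k\}$, and they give (F2) and (A1). For $\ell\in L^+$, let $u(\ell)$ be $Q^*(\ell,R'+b_Z)-Q^*(\ell,R')$ rounded up to a multiple of $\theta$. For $\ell\in L^-$, take the policy that witnesses the accuracy of $Z$ at $\ell$, and round its two values down to obtain $\alpha(\ell)$ and $\nu(\ell)$. These labels lie in the allowed ranges and satisfy (F3) and (F4). Rounding changes $u$ and $\alpha$ by at most $\theta$, and $\nu$ by at most $\eps/K$. The claim therefore gives (A2) and (A3) for order $t+1$.
\end{proof}

\subsection{Guarantees for Principal}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Run \LMAR{} with $R'=R^A$ and $\gamma=\delta/2$. For each $x$ in the list, use an LP to maximize Principal's value over policies with regret at most $\Delta+\delta$. Return the best solution. To bound its value, apply Theorem~\ref{thm:list} to a pair $(b,\sigma)$ that attains $V^P_\Delta$. By~\eqref{eq:up} and~\eqref{eq:lowA}, $\reg(\sigma',x)\le\Delta+2\gamma=\Delta+\delta$. By~\eqref{eq:lowP}, $V(\sigma',R^P)\ge V^P_\Delta-\eps$.

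(ii) Use (i) with $\Delta=0$ to find $x$ and $\sigma$ with $\reg(\sigma,x)\le\eps\delta/2$ and $V(\sigma,R^P)\ge V^P_\star-\eps/2$. Put $\eta=\delta/U$, and let $\pi$ be a deterministic optimal policy for $R^A+x+\eta R^P$. Equivalently, $\pi$ maximizes $\eta V(\cdot,R^P)-\reg(\cdot,x)$. This objective is nonnegative at a best response to $x$, so $\reg(\pi,x)\le\eta V(\pi,R^P)\le\delta$. Comparing $\pi$ with $\sigma$ gives
\[
V(\pi,R^P)\ge V(\sigma,R^P)-\frac{\reg(\sigma,x)}\eta\ge V^P_\star-\frac\eps2-\frac{\eps U}2\ge V^P_\star-\eps U.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
For $\lambda\ge0$, let
\[
g(b,\lambda)=\min_\sigma\big[V(\sigma,R^P)+\lambda(\reg(\sigma,b)-\delta)\big].
\]
By LP duality, $W_\delta(b)=\max_{\lambda\ge0}g(b,\lambda)$. For $\lambda>0$ and $R_\lambda=R^A-R^P/\lambda$, we have
\begin{equation}\label{eq:dual}
g(b,\lambda)=\lambda\big[V^*(R^A+b)-V^*(R_\lambda+b)-\delta\big].
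\end{equation}
Let $\Lambda=\{j\eps U/(2\delta):j=1,\dots,\lceil2/\eps\rceil\}$. All its members are at most $2U/\delta$. For each $\lambda\in\Lambda$, run \LMAR{} with $R'=R_\lambda$ and $\gamma=\eps\delta/8$. Evaluate $W_\delta$ by an LP on all the bonuses obtained, and return the best one.

Fix a feasible $b$, and let $\lambda^*$ maximize $g(b,\cdot)$. Substituting a best response to $b$ shows that $0\le W_\delta(b)=g(b,\lambda^*)\le U-\lambda^*\delta$. Hence $\lambda^*\le U/\delta$, and some $\lambda\in\Lambda$ satisfies $0\le\lambda-\lambda^*\le\eps U/(2\delta)$. As regrets are nonnegative,
\[
g(b,\lambda)\ge g(b,\lambda^*)-(\lambda-\lambda^*)\delta\ge W_\delta(b)-\eps U/2.
\]
Apply Theorem~\ref{thm:list} to the run with this $\lambda$, taking $\sigma$ to be a best response to $b$. We obtain $x$ with $V^*(R_\lambda+x)\le V^*(R_\lambda+b)+\gamma$ and $V^*(R^A+x)\ge V^*(R^A+b)-\gamma$. By~\eqref{eq:dual},
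\[
W_\delta(x)\ge g(x,\lambda)\ge g(b,\lambda)-2\gamma\lambda\ge W_\delta(b)-\eps U.\qedhere
\]
\end{proof}

\section{Proofs Omitted From Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In Multicolored Clique, the vertices of a graph $\Gamma$ are partitioned into nonempty classes $C_1,\dots,C_q$, and we ask for a clique with one vertex in each class. The problem is NP-hard, and under ETH it has no algorithm with runtime $f(q)|\Gamma|^{o(q)}$ for any computable $f$~\cite{CHKX,Cyg}.

\paragraph{Construction.}
Put $B=q$, $\delta=\rho^2/8$, $M=\lceil q/\delta\rceil$ and $r_i=q+1-i$. Agent's rewards will lie in $[0,q]$. Dividing them, $B$ and $\delta$ by $q$ gives an equivalent instance with rewards in $[0,1]$.

For each $i\le q$, there are $M$ identical \emph{selector} states of level $i$. There is also a state for each vertex. The only action at $s_0$ leads to a uniformly random selector of level $1$. The only action at a vertex of $C_i$ leads to a uniformly random selector of level $i+1$ if $i<q$. If $i=q$, it ends the process and pays Principal $1$. A selector of level $i$ has the following actions.
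\begin{itemize}
\item \emph{Select} a vertex $v\in C_i$, which moves the process to $v$.
\item \emph{Exit}, which ends the process and pays Agent $r_i$.
\item Only if $i=1$: \emph{test} two non-adjacent vertices $v\in C_j$ and $w\in C_l$ with $j<l$. This pays Agent $q-\rho(r_j+r_l-1)/2$. The process moves to each of $v$ and $w$ with probability $\rho/2$, and otherwise ends.
\end{itemize}
All other rewards are zero. The instance has polynomial size, $U=1$, $H=2q+1$ and $B/\delta=8q/\rho^2=\Theta(q)$. It remains to establish the gap.

For a bonus $b$ supported on vertex states, all selectors of level $i$ have the same optimal value for Agent. Call it $z_i$, and put $z_{q+1}=0$. The optimal value at $v\in C_i$ is $b(v)+z_{i+1}$. Exiting shows that $z_i\ge r_i$.

\paragraph{If there is a clique.}
Put a bonus of $1$ on each of its vertices. Backward induction gives $z_i=r_i$ for $i\ge2$. The value at a vertex of $C_i$ is then $r_i$ if it belongs to the clique, and $r_i-1$ otherwise. Each test involves a vertex outside the clique, so it is worth at most $q$. Hence $z_1=q$, and selecting the clique is a best response. Thus $V^P_\star=1$.

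\paragraph{If there is no clique.}
Let $b$ be feasible, and let $\reg(\sigma,b)\le\delta$. The bonus at $s_0$ does not affect regret. Each selector is visited with probability at most $1/M$, so deleting all bonuses at selectors increases the regret by at most $q/M\le\delta$. We may therefore assume that $b$ is supported on vertex states and that $\reg(\sigma,b)\le\rho^2/4$.

The \emph{gap} of an action is the optimal value of its state minus the optimal value of the action. Gaps are nonnegative, and by telescoping, the regret is the expected sum of the gaps along the trajectory. Call a trajectory \emph{complete} if it selects a vertex $v_i$ at every level $i$. Its total gap is
\[
G=\sum_{i=1}^q\big(z_i-b(v_i)-z_{i+1}\big)=z_1-\sum_{i=1}^qb(v_i)\ge z_1-q.
\]
Each gap is at most $G$, so the optimal value at $v_i$ is at least $z_i-G\ge r_i-G$. Some two selected vertices $v_j,v_l$ are non-adjacent, and their test shows that
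\[
z_1\ge q-\frac\rho2(r_j+r_l-1)+\frac\rho2(r_j+r_l-2G)=q+\frac\rho2-\rho G.
\]
Hence $G\ge\rho/(2+2\rho)\ge\rho/4$. Since the regret is at most $\rho^2/4$, complete trajectories have total probability at most $\rho$. Any other trajectory that pays Principal must take a test and not end there, which has probability at most $\rho$. Therefore $V(\sigma,R^P)\le2\rho$.
\end{proof}

\end{document}
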